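# TIGHT ERROR BOUNDS FOR DIFFERENTIALLY PRIVATE TOP-DOWN SEARCH ON MONOTONE TREES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Given a tree with at most $m$ nodes whose private frequencies are nonincreasing along every downward path, we study the problem of reporting its heavy nodes under pure ε-differential privacy. We focus on *top-down* algorithms, which see the children of a node only after reporting it. A recent frequent-substring miner (Anonymous, 2026) contains such an algorithm, with error $O(\frac{\Delta}{\varepsilon}\log m\log\frac m\beta)$ for sensitivity Δ and failure probability β. It uses a subtree-size oracle, but only to find heavy children. We show that, for constant β, its error is optimal for that information. Using the sizes themselves, we obtain the optimal error $O(\frac{\Delta}{\varepsilon}\log\frac m\beta)$ with constant work per visited node.

More generally, for $\varepsilon\le1$, $\beta\le1/4$, and thresholds exceeding the error, we determine the optimal top-down error, up to a constant factor, for every finite family of trees with public node annotations. On binary trees, the dependence on $m$ is $\log m$ with exact subtree sizes, $\rho\log(2m/\rho)$ with ρ-approximate sizes, $\log^2m$ with heavy children, $\sqrt m$ with subtree heights, and $m$ with no oracle. These lower bounds extend to algorithms that look ahead and backtrack with constant overhead, provided that their number of probes is also private. Without that proviso, no structural oracle is needed.

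## 1 INTRODUCTION

Many private mining algorithms explore a tree that is too large to construct. They start at the root, report a node if it appears frequent, and only then inspect its children. The work done by such a search is proportional to its output. Moreover, the output determines the set of inspected nodes, so observing this set reveals nothing further about the data.

Building on Bernardini et al. (2025) and Guo et al. (2027), Anonymous (2026) reduces private frequent-substring mining to a search of this kind on an *oracle monotone tree*. Their search algorithm, which we call HL-SVT, runs the sparse vector technique on each path of a heavy-light decomposition. To locate these paths, they construct a subtree-size oracle for a virtual tree, which is a central technical step of their paper. The resulting error grows as $\log^2m$, whereas the standard packing bound is $\log m$. This leads to the question studied here.

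*How accurate can a private top-down search be, and how much must it know about the unexplored part of the tree?*

We answer both parts up to constant factors. Table 1 lists the resulting bounds.

| Information given at each node | Optimal top-down Λ | Lower bound on Λ with private cost and overhead $K$ |
|---|---|---|
| Exact subtree size | $\log m$ | $\log m$ |
| Subtree size within a factor ρ | $\rho\log\frac{2m}{\rho}$ | $\frac\rho K\log\big(1+\frac m{\rho K}\big)$ |
| Heavy child (as used by HL-SVT) | $\log^2m$ | $\log^2\frac m{K^2}$, for $K\le\sqrt m$ |
| Subtree height | $\sqrt m$ | $\sqrt m/K$ |
| None | $m$ | $m/K^2$ |

Table 1: On binary trees with at most $m\ge2$ nodes, the optimal top-down error is $\Theta\big(\frac\Delta\varepsilon(\Lambda+\log\frac1\beta)\big)$. Here $\rho\in[m]$. The lower bounds assume $\varepsilon\le1$, $\beta\le1/4$, and an error smaller than the threshold.

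### 1.1 Our Contributions

Our main result is a characterization. The *effective size* $M$ of an oracle is the size of the largest tree that looks like a legitimate input along every single root-to-node path. We prove that the optimal top-down error is $\Theta(\frac\Delta\varepsilon\log\frac M\beta)$ (Theorem 4.2).

The upper bound comes from a new search algorithm that does not divide its privacy budget among heavy paths (Theorem 3.2). With the same oracles as HL-SVT, it removes a factor of $\log m$ from the error and retains the output-sensitive running time.

Our lower bounds identify what limits HL-SVT. No change to its noise, thresholds, or budget allocation can improve on $\log^2m$ while the algorithm learns only the heavy-light decomposition. The same holds for algorithms that look ahead, revoke decisions, and do $m^{0.49}$ times more work, as long as the amount of work is private (Theorem 4.3). Without any oracle, the top-down error is linear in $m$.

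These results concern the tree-search problem. We do not claim a new end-to-end bound for substring mining, which also has a candidate-generation stage.

### 1.2 Technical Overview

**Sharing Randomness Across Paths.** One user can affect $\Theta(\log m)$ heavy paths. We arrange that a successful test deep in the tree explains the successful tests above it. Each node receives an exponential clock, and the first node of a path passes its *gate* if some clock in its subtree rings early enough. By monotonicity, passing one gate implies passing all gates above it. Gates therefore affect the output probability only at the boundary of the explored region. Subtree sizes let us sample the earliest clock of a subtree without entering it.

Failing the gate at a very frequent node is doubly exponentially unlikely, which is incompatible with pure privacy. We add an independent stopping coin to make this event more likely. The clock rates halve between successive paths, so the privacy costs of the coins form a convergent series.

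**Searching Inside Paths.** Each path also runs a sparse vector instance, on frequencies clipped from above at the threshold. Above an accepted gate, all clipped frequencies equal the threshold, unless a clock rang exceptionally early. In that case the algorithm substitutes the threshold for them. Consequently, a user affects only one sparse vector instance.

**Lower Bounds.** A top-down algorithm that reports a single path sees only the neighborhood of that path. We can therefore run a packing argument across different trees that agree locally. To handle lookahead, we hide the path in a sequence of combs whose teeth are expensive to tell apart.

### 1.3 Comparison with Prior Work

HL-SVT (Anonymous, 2026, Algorithm 1 and Theorem 3.4) is the closest earlier top-down algorithm. We retain its neighboring relation and its use of the sparse vector technique within paths.

Lebeda & Wu (2026) recently obtained error $O(\varepsilon^{-1}\log(m/\beta))$ for counts on trees. Their mechanism, TreeEM, processes the whole tree bottom-up. Their output-sensitive variant first explores a candidate subtree and then discards false positives. On binary tries of height $h$, it has error $O(\varepsilon^{-1}(h+\log\frac1\beta))$. Our algorithm matches the error of TreeEM on trees of any height, and each of its decisions is final.

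**Organization.** Section 2 defines the model. Section 3 presents the algorithm, and Section 4 states the characterization and lower bounds. Appendix A discusses related work, Appendix B recalls privacy tools, and Appendices C–G contain the proofs.

## 2 PROBLEM SETUP

**Notation.** Trees are finite, rooted, and ordered. A node is named by its sequence of child indices. We write $T_v$ for the subtree rooted at $v$. A node is its own ancestor and descendant unless we say *proper*. A *root path* is the set of ancestors of a node. $\mathrm{Exp}(a)$ denotes the exponential distribution with rate $a$.

### 2.1 Heavy Hitters on Monotone Trees

A labeling $f:T\to\mathbb R_{\ge0}$ is *monotone* if $f(u)\ge f(v)$ whenever $u$ is an ancestor of $v$. Let $T_{\ge a}\doteq\{v:f(v)\ge a\}$. For a threshold τ, a set $S$ is a *$(\tau,\alpha)$-heavy-hitter set* if $T_{\ge\tau+\alpha}\subseteq S\subseteq T_{\ge\tau-\alpha}$.

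**Definition 2.1 (Privacy).** *Two monotone labelings of the same tree are Δ-neighbors if they agree outside one root path and differ by at most Δ at every node. An algorithm is ε-DP if the probability of every output event changes by a factor of at most $e^\varepsilon$ between Δ-neighbors.*

### 2.2 Oracles and Search Algorithms

A *hinted tree* has a public annotation, or *hint*, at each node. Neighboring inputs have the same hints. An *oracle family* $\mathcal F$ is a finite nonempty set of hinted trees. The algorithm knows $\mathcal F$, but not which member it is searching.

Initially, only the root is *revealed*. The algorithm can read the hint and the exact frequency of every revealed node. *Expanding* a revealed node reveals its children. Each node is expanded at most once, the *cost* is the number of expansions, and the output consists of revealed nodes.

**Definition 2.2 (Top-down and cost-private algorithms).** *An algorithm is* top-down *if its output is exactly the set of nodes it expands. It is* ε-cost-private *if the pair (output, cost) is ε-DP.*

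An algorithm has *error α* if, on every input, it returns a $(\tau,\alpha)$-heavy-hitter set with probability at least $1-\beta$. It has *error α and overhead $K$* if, with that probability, it both returns such a set and has cost at most $K(1+|T_{\ge\tau-\alpha}|)$. An ε-DP top-down algorithm with error α is automatically ε-cost-private with overhead 1.

The five families of Table 1 consist of all trees with at most $m$ nodes and at most two children per node. Their hints are as follows.

1. *Exact sizes:* the number $|T_v|$.
2. *Approximate sizes:* any integer $\hat s(v)$ with $|T_v|\le\hat s(v)\le\rho|T_v|$.
3. *Heavy children:* a mark on one child of maximum subtree size below each internal node.
4. *Heights:* the number $\mathrm{ht}(v)$ of nodes on a longest downward path from $v$.
5. *No oracle:* an empty hint.

HL-SVT, with $m$ used as a size bound, is a top-down algorithm for the third family.

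## 3 PRIVATE TOP-DOWN SEARCH WITH WEIGHTS

The algorithm uses its oracle through the following abstraction.

**Definition 3.1 (Weight rule).** *A weight rule assigns a real number $W(v)$ to each node, using only the structure and hints revealed by expanding the proper ancestors of $v$. On every member of $\mathcal F$, it must satisfy*
$$W(v)\ \ge\ 1+\sum_{w\text{ child of }v}W(w).$$

Exact subtree sizes form a weight rule. In this section, $M\doteq W(\mathrm{root})$, so that $|T|\le M$.

### 3.1 Chains and Clocks

A node is a *head* if it is the root or has at most half the weight of its parent. Each node has at most one child that is not a head. The tree thus splits into downward paths, called *chains*, each starting at a head.

Let $d(v)$ count the heads among the proper ancestors of $v$. Define
$$\mu(v)\doteq2^{-d(v)}W(v),\qquad \nu(v)\doteq\sum_{w\text{ child of }v}\mu(w),\qquad \pi(v)\doteq\mu(v)-\nu(v).$$
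Then $\pi(v)>0$ and $\mu(v)=\sum_{u\in T_v}\pi(u)$. Since $d(v)\le1+\log_2M$, we have
$$\tfrac1{2M}\le\mu(v)\le M,\qquad\text{and}\qquad\nu(v)\le\mu(v)/2\ \text{ if $v$ is a head.}\tag{1}$$

Conceptually, each node $u$ has an independent clock $\xi_u\sim\mathrm{Exp}(\pi(u))$, and
$$E_v\doteq\min_{u\in T_v}\xi_u\sim\mathrm{Exp}(\mu(v)).$$
These minima can be sampled from the top down. Given $E_v$, select $v$ with probability $\pi(v)/\mu(v)$, or a child $w$ with probability $\mu(w)/\mu(v)$. A selected child receives $E_w=E_v$. Every other child independently receives $E_w=E_v+\mathrm{Exp}(\mu(w))$. Memorylessness shows that this gives the correct joint law.

### 3.2 The Search Algorithm

Set
$$\lambda\doteq\frac{\varepsilon}{18\Delta},\qquad g_0\doteq\frac\beta{3M},\qquad\eta\doteq\frac{16\Delta}\varepsilon\ln\frac{6M^2}\beta.$$
For a head $v$, define
$$g(v)\doteq g_0\,e^{\lambda\max\{0,\,f(v)-\tau\}},\qquad x(v)\doteq\mu(v)g(v),\qquad r(v)\doteq\frac1{2+x(v)}.$$
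For a non-head $v$, define $y(v)\doteq\tau$ if $E_v\le g_0$, and $y(v)\doteq\min\{f(v),\tau\}$ otherwise.

> **Algorithm 1: CLOCKSEARCH**
>
> 1. Sample $E_{\mathrm{root}}\sim\mathrm{Exp}(M)$ and put the root in a queue.
> 2. While the queue is nonempty, remove a node $v$.
>    - If $v$ is a head, toss an independent coin that says *stop* with probability $r(v)$. The node *passes* if $E_v\le g(v)$ and the coin does not say stop. Start a fresh $\mathsf{SVT}_{\varepsilon/2,\,\tau-2\eta}$ for its chain (Lemma B.1).
>    - If $v$ is not a head, feed $y(v)$ to the SVT of its chain. The node *passes* if the SVT does not halt.
>    - If $v$ passes, report and expand it, sample $E_w$ for its children, and enqueue them.

**Theorem 3.2 (Private top-down search).** *For every weight rule, $\varepsilon,\Delta>0$, $\beta\in(0,1)$, and $\tau\ge0$, Algorithm 1 is top-down and ε-DP, and has error*
$$\alpha=\frac{96\Delta}\varepsilon\ln\frac{3M}\beta.$$
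*Apart from evaluating the weights, it uses $O(1)$ real-number operations and random samples per revealed node.*

With a constant-time subtree-size oracle and constant branching factor, the error is $O(\frac\Delta\varepsilon\log\frac m\beta)$. The running time is then $O(1+|T_{\ge\tau-\alpha}|)$ with probability at least $1-\beta$. The proof appears in Appendix C.

## 4 LOWER BOUNDS AND OPTIMAL ERROR

The *view* of a node consists of its name and all structure and hints revealed by expanding its root path, including the node itself.

**Definition 4.1 (Effective size).** *A hinted tree $U$ is* locally consistent *with $\mathcal F$ if the view of every node of $U$ also occurs in some member of $\mathcal F$. The effective size $M(\mathcal F)$ is the maximum size of such a tree.*

Different nodes of $U$ may use different members of $\mathcal F$. Thus $M(\mathcal F)$, although finite, can be much larger than every actual input.

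**Theorem 4.2 (Optimal top-down error).** *Let $\mathcal F$ be an oracle family with $M\doteq M(\mathcal F)\ge2$.*

1. *There is an ε-DP top-down algorithm for $\mathcal F$ with error $\frac{96\Delta}\varepsilon\ln\frac{3M}\beta$.*
2. *If $\varepsilon\le1$ and $\beta\le1/4$, every ε-DP top-down algorithm for $\mathcal F$ with error $\alpha<\tau$ satisfies $\alpha\ge\frac\Delta{6\varepsilon}\ln\frac M\beta$.*

For a general family, the weights used in part 1 need not be efficiently computable. The next theorem drops the top-down restriction for the five concrete families.

**Theorem 4.3 (Lower bounds with lookahead).** *Let $m\ge2$, $K\in\mathbb N_+$, $\varepsilon\le1$, and $\beta\le1/4$. For each family in Table 1, every ε-cost-private algorithm with error $\alpha<\tau$ and overhead $K$ satisfies $\alpha=\Omega(\Delta\Lambda/\varepsilon)$, where Λ is given in the last column.*

**Corollary 4.4 (Five oracles).** *Under the assumptions of Table 1, the optimal top-down error is $\Theta\big(\frac\Delta\varepsilon(\Lambda+\log\frac1\beta)\big)$, where Λ is given in the middle column. Each bound is attained with $O(1)$ real-number operations and random samples per revealed node.*

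In particular, HL-SVT has optimal error among heavy-child algorithms when $m^{-O(1)}\le\beta\le1/4$. Yet subtree sizes known only to within a factor of two suffice to improve its error by a factor of $\log m$.

Privacy of the cost cannot be dropped from Theorem 4.3, because an algorithm could otherwise read the entire tree on rare occasions.

**Proposition 4.5 (Nonprivate cost).** *On trees with at most $m$ nodes and no hints, there is an algorithm with ε-DP output, error $\frac{4\Delta}\varepsilon\ln\frac m\beta$, and overhead 1.*

The proofs appear in Appendices D–G.

# APPENDIX

## A RELATED WORK

**Private Tree Algorithms.** Ghazi et al. (2023) study the release of counts on trees. Lebeda et al. (2026) and Bao et al. (2026) reduce the height dependence of heavy-node classification under approximate privacy. Our stopping coins adapt the depth bias and capped stopping probability of PrivTree (Zhang et al., 2016). Concentrating the privacy cost on the boundary of the output is the principle behind TreeEM (Lebeda & Wu, 2026). Our clocks realize that principle without a bottom-up pass.

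**Sampling and Labeling.** The sampling of exponential minima in Section 3.1 is the top-down construction of Maddison et al. (2014). Cohen et al. (2002) use superadditive markings, like our weight rules, to label growing trees from clues about subtree sizes. They obtain label lengths of order $m$, $\log^2m$, and $\log m$ for different clues, in an insertion model without privacy. Query lower bounds for estimating tree sizes go back to Stockmeyer (1985).

**Privacy Lower Bounds and Timing.** Our lower bounds use the packing method (Hardt & Talwar, 2010). The need to protect running time along with the output is studied by Haeberlen et al. (2011), Balcer & Vadhan (2019), and Ratliff & Vadhan (2024).

## B PRELIMINARIES

The mechanism $\mathsf{SVT}_{\varepsilon',\theta}$ adds $\mathrm{Lap}(2\Delta/\varepsilon')$ noise to θ and independent $\mathrm{Lap}(4\Delta/\varepsilon')$ noise to each input. It halts at the first noisy input below the noisy threshold.

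**Lemma B.1 (Sparse vector technique; Dwork & Roth, 2014, Section 3.6).** *The halting position, including the outcome of not halting, is $\varepsilon'$-DP for sequences differing by at most Δ in each coordinate. On at most $k$ inputs, let $\eta'\doteq\frac{8\Delta}{\varepsilon'}\ln\frac{2k}{\beta'}$. With probability at least $1-\beta'$, the mechanism halts only at an input that is at most $\theta+\eta'$, and continues only past inputs that are at least $\theta-\eta'$.*

The accuracy statement follows by bounding every noise variable by $\eta'/2$ and taking a union bound.

**Planted Paths.** Both lower-bound proofs use the following labelings. Suppose $\alpha<\tau$, and put
$$t\doteq\lfloor2\alpha/\Delta\rfloor+1,\qquad f_0\doteq\max\{0,\tau+\alpha-t\Delta\}<\tau-\alpha.$$
The *flat* labeling assigns $f_0$ to every node, and its only correct output is empty. The labeling *planted at $v$* raises the root path of $v$ to $\tau+\alpha$, and its only correct output is that path.

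Raising the path in $t$ equal steps connects these labelings through monotone Δ-neighbors. Hence output probabilities under them differ by a factor of at most $e^{\varepsilon t}$. For $\varepsilon\le1$,
$$2\varepsilon\alpha/\Delta\ \ge\ \varepsilon t-1.\tag{2}$$

## C PROOF OF THE PRIVATE SEARCH THEOREM

*Proof of Theorem 3.2.* For the analysis, sample all clocks, coins, and SVT noise in advance. Every head then passes or fails, whether or not it is visited. A non-head passes if the SVT of its chain does not halt at or before it. The output consists of the nodes all of whose ancestors pass.

Let $H$ be the set of heads all of whose head ancestors pass. This definition ignores the SVTs. For a head $u$, let $N(u)$ be the set of heads whose parents lie on the chain of $u$. Put $\partial H\doteq\bigcup_{u\in H}N(u)\setminus H$, with $\partial\emptyset\doteq\{\mathrm{root}\}$. Let $J$ consist of

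- the non-heads $v$ on chains of $H$ with $\xi_v\le g_0$, and
- the heads $w\in\partial H$ with $E_w\le g_0$.

The output is a function of $H$ and the SVT outcomes on the chains of $H$. We show that $(H,J)$ is $\varepsilon/2$-DP, and that these outcomes are $\varepsilon/2$-DP conditionally on $(H,J)$. Fix neighbors $f,f'$ that differ only on a root path $P$.

**Privacy of the Chain Searches.** Let $v$ be a non-head on a chain of $H$. We claim that
$$y(v)=\begin{cases}\tau&\text{if $v$ has a descendant in }H\cup J,\\ \min\{f(v),\tau\}&\text{otherwise.}\end{cases}\tag{3}$$

If $v$ has a descendant in $J$, then $E_v\le g_0$. Suppose it has a descendant $u\in H$. If $f(u)>\tau$, then $f(v)>\tau$ by monotonicity. Otherwise $E_v\le E_u\le g(u)=g_0$. In all these cases $y(v)=\tau$.

If $v$ has no descendant in $H\cup J$, then $T_v$ consists of the remainder of its chain and subtrees rooted in $\partial H\setminus J$. All their clocks exceed $g_0$, which proves (3).

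Thus, given $(H,J)$, the SVT inputs are deterministic functions of the labeling. Let $u$ be the last node of $P$ in $H$; if there is none, then $H$ is empty and there is nothing to prove. Every non-head of $P$ above $u$ has input τ under both labelings. Among the chains of $H$, only the chain of $u$ can therefore receive different inputs, and these differ by at most Δ. The SVT noise is independent of $(H,J)$, so Lemma B.1 gives conditional privacy $\varepsilon/2$.

**The Distribution of $(H,J)$.** Call $u\in H$ *bare* if it has no proper descendant in $H\cup J$. Along downward paths, $E$ is nondecreasing and $g$ is nonincreasing, and $g\ge g_0$ everywhere. The condition $E_u\le g(u)$ therefore follows from the same condition at a descendant head, or from a descendant in $J$.

Consequently, a given value of $(H,J)$ occurs exactly when the following hold.

1. No coin in $H$ says stop.
2. Each non-head $v$ on a chain of $H$ has $\xi_v\le g_0$ exactly when $v\in J$.
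3. Each $w\in\partial H\cap J$ has $E_w\le g_0$, and its coin says stop.
4. Each $w\in\partial H\setminus J$ has $E_w>g_0$, and either $E_w>g(w)$ or its coin says stop.
5. Each bare $u$ has $E_u\le g(u)$.

The individual conditions in 1–4 involve disjoint sets of independent variables. Condition 4 at $w$ has probability $e^{-\mu(w)g_0}R(w)$, where
$$R(w)\doteq r(w)+(1-r(w))\,e^{\mu(w)g_0-x(w)}.$$

Fix a bare $u$. Conditions 2 and 4 below $u$ have joint probability $e^{-\nu(u)g_0}\prod_{w\in N(u)}R(w)$. They are all implied by the event $E_u>g(u)$, which has probability $e^{-x(u)}$. The conditional probability of condition 5 at $u$ is therefore $1-e^{-D(u)}$, where
$$D(u)\doteq x(u)-\nu(u)g_0+\sum_{w\in N(u)}\ln R(w).$$
Bare nodes have disjoint subtrees. Hence, for a factor $c$ independent of the labeling,
$$\Pr[H,J]=c\prod_{u\in H}(1-r(u))\prod_{w\in\partial H\cap J}r(w)\prod_{w\in\partial H\setminus J}R(w)\prod_{u\text{ bare}}\big(1-e^{-D(u)}\big).\tag{4}$$

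For $w\in N(u)$, we have $\ln R(w)\ge-\mu(w)(g(w)-g_0)\ge-\mu(w)(g(u)-g_0)$. Also, $\sum_{w\in N(u)}\mu(w)\le\nu(u)$. By (1),
$$D(u)\ \ge\ x(u)-\nu(u)g(u)\ \ge\ x(u)/2.\tag{5}$$

**Privacy of $(H,J)$.** Interpolate $\ln g$ linearly, over a unit interval, between its values under $f$ and $f'$. Throughout, $g$ remains monotone and at least $g_0$, so (5) remains valid. The derivative of $\ln x(v)$ has absolute value at most $\kappa\doteq\lambda\Delta$ on $P$, and is zero elsewhere. We bound the logarithmic derivative of (4) in three parts.

*Coins in $H$.* As a function of $x$,
$$\frac{d\ln(1-r)}{d\ln x}=\frac x{(1+x)(2+x)}\le\min\Big\{\frac x2,\frac1x\Big\}.$$
By (1) and monotonicity, $x$ at least halves between successive heads of $P$. The terms with $x\le1$ sum to at most 1, and the others sum to at most 2. These factors contribute at most $3\kappa$.

*The boundary.* At most one node $w$ of $\partial H$ lies on $P$. We have $|d\ln r/d\ln x|\le1$. Writing $x_0\doteq\mu(w)g_0\le1/3$, and noting that $x\ge x_0$, we also have
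$$\Big|\frac{dR}{d\ln x}\Big|\le r\,\frac x{2+x}+(1-r)\,x\,e^{x_0-x}.$$
The right side is at most $xR$. Since $1-r=(1+x)r$ and $x(1+x)\le e^x$, it is also at most $(1+e^{1/3})r\le3R$. Therefore
$$\Big|\frac{d\ln R}{d\ln x}\Big|\le\min\{x,3\}.\tag{6}$$
The boundary factor contributes at most $3\kappa$.

*Bare nodes.* The factor of a bare $u$ changes only if $u\in P$, and at most one bare node lies on $P$. At most one $w\in N(u)$ lies on $P$, and it has $x(w)\le x(u)/2$. By (5) and (6), the derivative of $D(u)$ has absolute value at most $\frac32\kappa x(u)\le3\kappa D(u)$. This factor contributes at most $3\kappa D(u)/(e^{D(u)}-1)\le3\kappa$.

The total is $9\kappa=\varepsilon/2$. Integrating shows that $(H,J)$ is $\varepsilon/2$-DP, which completes the privacy proof.

**Utility Guarantee.** Each of the following events fails with probability at most $\beta/3$.

- We have $E_{\mathrm{root}}>g_0$. Its failure probability is at most $Mg_0$.
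- Every SVT is accurate to within η. Apply Lemma B.1 with $k=M$ and $\beta'=\beta/(3M)$ to at most $M$ chains.
- Every head with $f(v)\ge\tau+\alpha$ passes. Since $\lambda\alpha\ge5\ln(3M/\beta)$, such a head has $x(v)\ge g_0e^{\lambda\alpha}/(2M)\ge6M/\beta$. It fails with probability at most $e^{-x(v)}+r(v)\le2/x(v)\le\beta/(3M)$.

Suppose all three hold. Then $y(v)=\min\{f(v),\tau\}$ at every non-head, and no SVT halts on an input equal to τ. Thus all nodes of the ancestor-closed set $T_{\ge\tau+\alpha}$ pass and are reported.

Conversely, a reported head has $g(v)\ge E_v>g_0$, and hence $f(v)>\tau$. A reported non-head has $f(v)\ge y(v)\ge\tau-3\eta\ge\tau-\alpha$.

**Running Time.** Each revealed node requires one test and a constant amount of work to update $d$, μ, and $E$. □

## D PROOF OF THE CHARACTERIZATION

*Proof of Theorem 4.2.*

**Upper Bound.** For $T\in\mathcal F$ and $v\in T$, consider the locally consistent trees $U$ that agree with $T$ on everything revealed by expanding the proper ancestors of $v$. The tree $T$ is one of them. Let $W(v)$ be the maximum of $|U_v|$ over these trees. This uses only the information allowed in Definition 3.1, and $W(\mathrm{root})\le M$.

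Let $w_1,\dots,w_k$ be the children of $v$, with maximizing trees $U^1,\dots,U^k$. Form $U$ from $T$ by replacing each $T_{w_i}$ with $U^i_{w_i}$. A node in the $i$th replacement has the same view as in $U^i$, and every other node has the same view as in $T$. Thus $U$ is locally consistent and is eligible in the definition of $W(v)$. It follows that $W(v)\ge1+\sum_iW(w_i)$, and Theorem 3.2 applies.

**Lower Bound.** Let $U$ be locally consistent with $|U|=M$. For $v\in U$, choose $T^v\in\mathcal F$ containing the view of $v$.

Simulate the algorithm on $U$ with the flat labeling, and abort if the expanded nodes ever cease to form a root path. The simulation is well defined, because until then everything it has seen is consistent with a member of $\mathcal F$. Let $p_v$ be the probability that it halts having expanded exactly the root path of $v$.

This event depends only on the view of $v$, so it has the same probability on $T^v$ with the flat labeling. Comparison with the labeling planted at $v$ gives $p_v\ge(1-\beta)e^{-\varepsilon t}$. The simulation also halts without any expansion with probability at least $1-\beta$, since it does so on $T^{\mathrm{root}}$.

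All these events are disjoint, and hence $M(1-\beta)e^{-\varepsilon t}\le\beta$. By (2), and since $M/\beta\ge8$,
$$\frac{2\varepsilon\alpha}\Delta\ \ge\ \ln\frac M\beta-1-\ln\frac43\ \ge\ \frac13\ln\frac M\beta.\qquad\square$$

## E PROOF OF THE LOWER BOUNDS WITH LOOKAHEAD

### E.1 Comb Trees

Fix $L\ge2$ and $k\ge1$. A *comb* consists of a spine of $L$ nodes, with a *tooth* attached to each spine node. The spine and teeth are downward paths, and each tooth has $L$ nodes.

For a secret $s\in[L]^k$, construct $T^s$ from $k$ combs, rooted at the top of comb 1. In comb $j$:

- attach comb $j+1$ below the end of tooth $s_j$, or a single target node $z$ if $j=k$;
- attach a *decoy* path of $c_j\ge0$ nodes below the end of every other tooth;
- attach a *ballast* path of $b_j\ge0$ nodes to the last spine node.

The numbers $b_j$ and $c_j$ do not depend on $s$. The tree is binary, and the subtree rooted at comb $j$ has size
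$$n_j=n_{j+1}+L+L^2+(L-1)c_j+b_j,\qquad n_{k+1}=1.\tag{7}$$
We call the hints *blind* if the hint at each position of each comb, decoy, and ballast, and at $z$, does not depend on $s$.

**Lemma E.1 (Comb bound).** *Suppose $\mathcal F$ contains all the trees $T^s$ with blind hints. If $\varepsilon\le1$ and $\beta\le1/4$, an ε-cost-private algorithm with error $\alpha<\tau$ and overhead $K\in\mathbb N_+$ satisfies*
$$\frac{2\varepsilon\alpha}\Delta\ \ge\ k\ln\frac L{9K}-2.$$

*Proof.* Put $q\doteq3KLk$. The root path of $z$ has at most $2Lk+1$ nodes. Under the labeling planted at $z$, the algorithm therefore reports $z$ at cost at most $q$ with probability at least $3/4$. This is an event about the pair (output, cost). Under the flat labeling, it has probability at least $\frac34e^{-\varepsilon t}$ for every $s$.

Now fix the algorithm's randomness and use the flat labeling. Call the expansion of the last node of a tooth a *test*. A test in comb $j$ *succeeds* if the tooth is $s_j$. Each test requires expanding all $L$ nodes of its tooth, so the first $q$ expansions contain at most $3Kk$ tests.

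Since the hints are blind, the sequence of test outcomes determines the execution. Revealing $z$ requires $k$ successes. Their positions in the sequence allow us to replay the execution and recover $s$. Thus $z$ is revealed within $q$ expansions for at most $\binom{3Kk}k\le(9K)^k$ secrets.

Averaging over $s$ and the randomness gives $\frac34e^{-\varepsilon t}\le(9K/L)^k$. The claim follows from (2). □

All trees $T^s$ have the same size, so the lemma also holds for algorithms that are told $|T|$.

### E.2 Proof of Theorem 4.3

First fix any $m$-node member of the family. Under the flat labeling, each of its $m$ root paths is output with probability at least $(1-\beta)e^{-\varepsilon t}$, and all these outputs are incorrect. As in Appendix D, this gives $\alpha\ge\frac\Delta{6\varepsilon}\ln\frac m\beta$.

This proves the bound for exact sizes. It also shows that $\varepsilon\alpha/\Delta=\Omega(1)$. In the remaining cases, it therefore suffices to prove $\varepsilon\alpha/\Delta\ge\Omega(\Lambda)-O(1)$. This is trivial when the value of $k$ chosen below is less than 1.

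**Heavy Children.** Take $c_j=0$ and $b_j=L+n_{j+1}$. At every spine node, the child leading toward the ballast has maximum subtree size. Mark that child, and mark every only child. These hints are valid and blind.

By (7), $n_j+L^2+2L=2(n_{j+1}+L^2+2L)$, so $n_1\le2^k(L+1)^2$. Put $X\doteq m/K^2\ge1$, and choose
$$L=\big\lceil18\sqrt K\,m^{1/4}\big\rceil,\qquad k=\Big\lfloor\log_2\frac m{(L+1)^2}\Big\rfloor.$$
Then $n_1\le m$, $k\ge\frac12\log_2X-10$, and $L/(9K)\ge2X^{1/4}$. Lemma E.1 gives $\varepsilon\alpha/\Delta\ge\Omega(\log^2X)-O(1)$.

In the other three cases, take $L=18K$ and $b_j=0$. Lemma E.1 then gives $2\varepsilon\alpha/\Delta\ge k\ln2-2$.

**Approximate Sizes.** Take $c_j=\lceil n_{j+1}/\rho\rceil$. Give each comb node the maximum of its subtree size over all secrets, and give the other nodes their exact sizes. These hints are blind. A node of comb $j$ has subtree size at least $c_j$, and this size varies with $s$ by at most $n_{j+1}-c_j\le(\rho-1)c_j$. The hints are therefore valid.

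By (7), $n_j+2L\rho\le(1+L/\rho)(n_{j+1}+2L\rho)$. Hence $n_1\le m$ for
$$k=\Big\lfloor\frac\rho L\ln\Big(1+\frac{m-1}{1+2L\rho}\Big)\Big\rfloor\ \ge\ \Omega\Big(\frac\rho K\log\Big(1+\frac m{\rho K}\Big)\Big)-1.$$

**Heights.** Take $c_j=1+2L(k-j)$. By backward induction on $j$, this is the height of the subtree attached to tooth $s_j$. The height hints are therefore blind. By (7), $n_1\le1+4L^2k^2$, so we may take $k=\lfloor\sqrt{m-1}/(2L)\rfloor$.

**No Oracle.** Take $c_j=0$. Then $n_1\le1+2L^2k$, so we may take $k=\lfloor(m-1)/(2L^2)\rfloor$. □

## F WEIGHT RULES FOR THE FIVE ORACLES

*Proof of Corollary 4.4.* The lower bounds follow from Theorem 4.2 and from Theorem 4.3 with $K=1$. For the upper bounds, we give weight rules with $\ln W(\mathrm{root})=O(\Lambda)$. Each takes constant work per node, counting exponentiation as one operation.

**Exact Sizes.** Take $W(v)=|T_v|$.

**Approximate Sizes.** Set $W(\mathrm{root})=(2em/\rho)^\rho$. For a child $w$ of $v$, set
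$$W(w)=W(v)\,\frac{\hat s(w)}{\sigma(v)},\qquad\text{where }\sigma(v)\doteq1+\sum_{u\text{ child of }v}\hat s(u).$$
Let $B(n)\doteq\prod_{j=1}^{n-1}(1+\rho/j)=\binom{n+\rho-1}\rho$. For $1\le a\le n$,
$$B(n)/B(a)\ \ge\ 1+\rho(n-a)/a.\tag{8}$$
This follows by induction on $n$. The right side is at least $n/a$, so multiplying it by $1+\rho/n$ increases it by at least $\rho/a$.

We claim that $W(v)\ge B(|T_v|)$. This holds at the root. For a child $w$ of $v$, put $a=|T_w|$ and $n=|T_v|$. Then $\sigma(v)/\hat s(w)\le1+\rho(n-a)/a$, so (8) carries the claim from $v$ to $w$. Finally, (8) with $a=1$ gives
$$W(v)-\sum_wW(w)=\frac{W(v)}{\sigma(v)}\ge\frac{B(n)}{1+\rho(n-1)}\ge1.$$

**Heavy Children.** Let $j(v)$ count the unmarked non-root ancestors of $v$. Each halves the subtree size, so $j(v)\le j^*\doteq\lfloor\log_2m\rfloor$. With the root at depth zero, take
$$W(v)=(m-\mathrm{depth}(v))\,(m+1)^{j^*-j(v)}\ \ge1.$$
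Subtracting the weight of the marked child leaves $(m+1)^{j^*-j(v)}$. If there is an unmarked child, then $j(v)<j^*$ and its weight is at most $m(m+1)^{j^*-j(v)-1}$. At least 1 remains.

**Heights.** We maintain a bound $n(v)\ge|T_v|$, starting from $n(\mathrm{root})=m$. The first child of height $\mathrm{ht}(v)-1$ inherits $n(v)$. The other child, if any, receives $n(v)-\mathrm{ht}(v)$, which is valid because its subtree avoids a longest path from $v$. Define
$$G(v)\doteq\exp\Big(\frac{n(v)}{\sqrt m}+\sum_{i=1}^{\mathrm{ht}(v)}e^{-i/\sqrt m}\Big)\ge1,\qquad W(v)\doteq\mathrm{ht}(v)\,G(v).$$
The sum is geometric and has a closed form. With $a\doteq e^{-\mathrm{ht}(v)/\sqrt m}$, the children satisfy $\sum_wG(w)\le e^{-a}(1+a)G(v)\le G(v)$. Therefore $1+\sum_wW(w)\le1+(\mathrm{ht}(v)-1)G(v)\le W(v)$. Also, $W(\mathrm{root})\le m\,e^{2\sqrt m}$.

**No Oracle.** Take $W(v)=2^{m-\mathrm{depth}(v)}-1$. □

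## G SEARCH WITH NONPRIVATE COST

*Proof of Proposition 4.5.* We use the TreeEM distribution of Lebeda & Wu (2026), and first recall why their analysis applies to monotone labelings. For an ancestor-closed set $S$, let
$$\mathrm{loss}(S)\doteq\sum_{v\text{ leaf of }S}\max\{0,\tau-f(v)\}+\sum_{v\text{ topmost in }T\setminus S}\max\{0,f(v)-\tau\}.$$
Let $p(S)\propto e^{-\gamma\,\mathrm{loss}(S)}$, with $\gamma\doteq\varepsilon/(4\Delta)$. Each sum ranges over an antichain, so the loss has sensitivity at most $2\Delta$ and sampling from $p$ is ε-DP.

Let $A(S)$ contain the leaves of $S$ with $f<\tau$ and the topmost excluded nodes with $f\ge\tau$. By monotonicity, $S\mapsto A(S)$ is a bijection onto the antichains. Its inverse starts from $T_{\ge\tau}$, deletes the subtrees of members with $f\ge\tau$, and adds the root paths of the other members.

The loss equals $\sum_{v\in A(S)}|f(v)-\tau|$. Since deleting $v$ from an antichain is injective, $\Pr[v\in A(S)]\le e^{-\gamma|f(v)-\tau|}$. An incorrect output has some $v\in A(S)$ with $|f(v)-\tau|\ge\alpha$. For $\alpha=\gamma^{-1}\ln(m/\beta)$, the collection $\mathcal G$ of correct outputs thus has $p(\mathcal G)\ge1-\beta$.

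We may consequently write
$$p=(1-\beta)\,p(\cdot\mid\mathcal G)+\beta\,p'$$
for a distribution $p'$. Expanding exactly the nodes of $T_{\ge\tau-\alpha}$ determines $\mathcal G$ and the loss of each of its members. With probability $1-\beta$, perform these expansions and sample from $p(\cdot\mid\mathcal G)$. Otherwise, expand the whole tree and sample from $p'$. The output has law $p$, and in the first case it is correct at cost $|T_{\ge\tau-\alpha}|$. □
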